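# A Short Proof of the Error Bound for Lasso-Penalized Beta Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beta regression is a standard model for responses in the unit interval. Ramezani and Slawski recently bounded the $\ell_1$-error of stationary points of its $\ell_1$-penalized negative log-likelihood, a non-convex objective. Their proof combines truncation, Bousquet's concentration inequality, peeling, and a general oracle inequality. We give a short, self-contained proof that needs none of these four tools. The $\ell_1$-norm is subtracted inside the supremum of the empirical process, with a data-dependent weight. This leaves a non-negative random variable whose mean is so small that Markov's inequality suffices. The argument also removes a factor $\log n$ from the error bound, which answers a question of those authors.

## 1 Introduction

Beta regression [8] links the mean of a continuous proportion to a linear predictor. When there are many predictors and few of them matter, it is natural to add an $\ell_1$-penalty. Two features complicate the analysis of the resulting estimator: the objective is not convex, and its gradient involves the logit of the response, which is unbounded.

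Ramezani and Slawski [15] proved a non-asymptotic error bound for all stationary points near the true parameter $\beta^*$. Most of their work goes into bounding the fluctuation of the gradient at $\beta$, in the direction $\beta-\beta^*$, by a multiple of $\|\beta-\beta^*\|_1$. They truncate the response and estimate the resulting bias. They then compute the mean, variance and envelope bounds needed for Bousquet's inequality [2] on each $\ell_1$-ball, and join the balls by peeling. The oracle inequality of Elsener and van de Geer [7] finishes the proof.

We keep only symmetrization and contraction from this scheme, and prove both in a few lines. Three observations make the other tools unnecessary.

1. If a multiple of the $\ell_1$-norm is subtracted *inside* the supremum, the supremum left after contraction is zero with high probability. Its mean is then very small, and Markov's inequality can take the place of Bousquet's.
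2. The direction can be treated as a variable separate from the point at which the gradient is evaluated. It can then be stretched to a fixed length, so no peeling is needed.
3. The weight of the $\ell_1$-norm may depend on the data. It then absorbs large responses, so no truncation is needed.

*Related work.* We know of no proof of the theorem other than that in [15]. Non-convex $\ell_1$-penalized M-estimators are treated in general in [1, 7, 12]. Chi [4] bounds ratios to the $\ell_1$-norm without peeling, but uses a concentration inequality for suprema and incurs a factor proportional to the $\ell_1$-diameter of the parameter set.

Our ingredients have precedents. Carrying a negative term through symmetrization is the idea behind the offset Rademacher complexity of Liang, Rakhlin and Sridharan [10], whose offset is quadratic. Our contraction lemma and its proof are taken from Maurer [11], who extends an argument of Meir and Zhang [13]. Multivariate contraction is applied to the lasso in [5] and to gradients in [9]. Compensating a sum by a sum of squares comes from the theory of self-normalized processes [6]. Mendelson [14] shows by chaining that unbounded multipliers need not cost a logarithm. Finally, our curvature lemma is a one-point version of [15, Lemma 1], and the closing step is the usual lasso argument [3]. None of these results is used without proof.

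*Outline.* The estimator is defined in §2. In §3 we state the theorem and deduce the version in [15]. Section 4 contains closing remarks, and the appendix contains the proofs.

**Notation.** We write $\mu(z)=e^z/(1+e^z)$ for the logistic function, $\Psi=(\log\Gamma)'$ for the digamma function, and $y_+=\max\{y,0\}$. Symbols such as $C_{h,\phi^*}$ stand for positive constants determined by their subscripts.

## 2 Methodology

The setting is that of [15, §3]. Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times(0,1)$. Given $X$, the response has the Beta distribution with shape parameters $\phi^*\mu(X^\top\beta^*)$ and $\phi^*(1-\mu(X^\top\beta^*))$. The parameter $\phi^*>0$ is known, and $\beta^*$ has $s\ge0$ non-zero entries.

**Penalized likelihood.** Put $T_i=\log\{Y_i/(1-Y_i)\}$, and define $T$ from $Y$ in the same way. Up to terms free of $\beta$, the average negative log-likelihood is $R_n(\beta)=\frac1n\sum_{i=1}^n\ell_i(X_i^\top\beta)$, where
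$$
\ell_i(z)=\log\Gamma(\phi^*\mu(z))+\log\Gamma(\phi^*(1-\mu(z)))-\phi^*\mu(z)T_i .
$$
Differentiation gives
$$
\ell_i'(z)=\phi^*\mu'(z)\{g(z)-T_i\},\qquad g(z)=\Psi(\phi^*\mu(z))-\Psi(\phi^*(1-\mu(z))).\tag{1}
$$
The objective is $R_n(\beta)+\lambda\|\beta\|_1$, and the risk is $R(\beta)=\mathbf E R_n(\beta)$.

**Stationary points.** Let $\mathcal B=\{\beta:\|\beta-\beta^*\|_2\le\eta\}$, with $\eta$ specified below. We call $\widehat\beta\in\mathcal B$ stationary if, for some subgradient $\widehat z$ of $\|\cdot\|_1$ at $\widehat\beta$,
$$
\{\nabla R_n(\widehat\beta)+\lambda\widehat z\}^\top(\beta-\widehat\beta)\ge0\qquad\text{for all }\beta\in\mathcal B.\tag{2}
$$
This is the definition in [7]. It covers every solution of $\nabla R_n(\widehat\beta)+\lambda\widehat z=0$ that lies in $\mathcal B$.

## 3 Analysis

We work under the three conditions of [15].

**Assumptions.**

- **(A1)** $X$ is sub-Gaussian: $\mathbf E\exp\{(X^\top v)^2/C_X^2\}\le2$ whenever $\|v\|_2\le1$.
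- **(A2)** For some $\underline\mu>0$, we have $v^\top\nabla^2R(\beta^*)v\ge\underline\mu\|v\|_2^2$ for all $v$.
- **(A3)** $\mathbf P(|X^\top\beta|\le h)=1$ for every $\beta\in\mathcal B$.

The radius of $\mathcal B$ is also that of [15]. Let $c_h=1/(1+e^h)$, and let $M_k$ be the maximum of $|\Psi^{(k)}|$ on $[c_h\phi^*,\phi^*]$. Then
$$
\eta=\frac{\underline\mu}{2^{5/2}\,\overline L\,C_X^3},\qquad
\overline L=\tfrac32\phi^*M_0+\tfrac14\phi^{*2}M_1+\tfrac1{32}\phi^{*3}M_2+\tfrac12\phi^*M_2 .\tag{3}
$$

The only property of the risk that we need is the following.

**Lemma 1.** *Under (A1)–(A3), every $\beta\in\mathcal B$ satisfies*
$$
\nabla R(\beta)^\top(\beta-\beta^*)\ge\tfrac12\underline\mu\,\|\beta-\beta^*\|_2^2 .
$$

We can now state the main result.

**Theorem 1.** *There is a constant $\sigma$, depending only on $h$ and $\phi^*$, for which the following holds under (A1)–(A3). Put*
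$$
\lambda_0=28\,\sigma C_X\sqrt{\frac{\log(2p)}{n}} .
$$
*With probability at least $1-1/n-1/p$, for every $\lambda>\lambda_0$ and every stationary point $\widehat\beta\in\mathcal B$,*
$$
\|\widehat\beta-\beta^*\|_1\le\frac{2}{\underline\mu}\,\frac{\lambda^2}{\lambda-\lambda_0}\,s,
\qquad
\|\widehat\beta-\beta^*\|_2\le\frac{4\lambda\sqrt s}{\underline\mu}.
$$

To see that this contains [15, Theorem 1], recall the threshold used there:
$$
\begin{aligned}
\lambda_\epsilon={}&\phi^*\left\{2\log(2n)\left[\sqrt{\tfrac{\log p}{n}}+\tfrac{8h}{3}\tfrac{\log p}{n}\right]+C_{h,\phi^*}C_X\sqrt{\tfrac{\log p}{n}}+\widetilde C_{h,\phi^*}\tfrac{\log p}{n}\right\}\\
&+C_X\overline C_{h,\phi^*}\left(\sqrt{\tfrac{\log(p+1)}{n}}+\tfrac{\log(p+1)}{n}\right).
\end{aligned}
$$
The assertion of [15] is that, for suitable constants and $\lambda>\lambda_\epsilon$, all stationary points in $\mathcal B$ satisfy
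$$
\|\widehat\beta-\beta^*\|_1\le\frac{2}{\underline\mu}\,\frac{(\frac32\lambda+\frac12\lambda_\epsilon)^2}{\lambda-\lambda_\epsilon}\,s\tag{4}
$$
with probability at least $1-C_{h,\phi^*}/n-\log_2(\eta n\sqrt p)/p$. The last logarithm counts the slices in the peeling argument and is to be read as at least one. (Without such a convention, decreasing $\underline\mu$ would preserve the assumptions and push the stated probability above one.)

Take $C_{h,\phi^*}\ge1$ and $\overline C_{h,\phi^*}\ge40\sigma$. Since $\log(2p)\le2\log(p+1)$, the second line of $\lambda_\epsilon$ alone is at least $\lambda_0$. Hence Theorem 1 gives (4) with at least the stated probability.

For $\lambda=2\lambda_0$, the $\ell_1$-error is of order $(C_X/\underline\mu)\,s\sqrt{\log(2p)/n}$. The rate in [15] has a further factor $\log n$, and it was left open there whether that factor is necessary. Theorem 1 shows that it is not. It also supplies an $\ell_2$-bound, which [15] lists as future work.

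Assumption (A3) is restrictive, because it forces $\|X\|_2\le h/\eta$. A small change to the proof, given at the end of the appendix, removes this restriction. It is not needed for Theorem 1.

**Proposition 1.** *If (A3) is weakened to $\mathbf P(|X^\top\beta^*|\le h)=1$, Theorem 1 remains true with larger constants $\overline L$ and $\sigma$ that still depend only on $h$ and $\phi^*$.*

## 4 Conclusion

The error bound for $\ell_1$-penalized Beta regression follows from a single estimate in expectation, together with the inequalities of Markov and Chebyshev. The distribution of the response enters only through the conditional mean and fourth moment of its logit. As in [15], the result concerns stationary points in $\mathcal B$. Whether a given algorithm reaches that set is a separate question.

## Appendix

Apply (A3) to a countable dense subset of $\mathcal B$, and compare the points $\beta^*+v$ and $\beta^*-v$. This shows that, almost surely,
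$$
|X^\top(\beta^*+v)|\le h\quad\text{and}\quad|X^\top v|\le h\qquad\text{for all }\|v\|_2\le\eta.\tag{5}
$$
In particular, $X$ is bounded. Since $T$ is integrable by Lemma A.1, we may differentiate $R$ under the expectation.

### Proof of Lemma 1

Write $z^*=X^\top\beta^*$ and $m(z)=\phi^*\mu'(z)\{g(z)-g(z^*)\}$. By (1) and Lemma A.1,
$$
\nabla R(\beta)=\mathbf E[m(X^\top\beta)X],\qquad\nabla^2R(\beta^*)=\mathbf E[m'(z^*)XX^\top].
$$
The logistic function satisfies $|\mu'|\le\frac14$, $|\mu''|\le\frac16$ and $|\mu'''|\le\frac38$. On $[-h,h]$ we therefore have $|g|\le2M_0$, $|g'|\le\frac12\phi^*M_1$ and $|g''|\le\frac13\phi^*M_1+\frac18\phi^{*2}M_2$, so that
$$
|m''|=\phi^*\big|\mu'''\{g-g(z^*)\}+2\mu''g'+\mu'g''\big|\le\overline L .
$$
Let $v=\beta-\beta^*$. From $|x|^3\le e^{x^2}$ and (A1) we get $\mathbf E|X^\top v|^3\le2C_X^3\|v\|_2^3$. As $m(z^*)=0$, Taylor's formula and (A2) give
$$
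\nabla R(\beta)^\top v\ \ge\ v^\top\nabla^2R(\beta^*)v-\tfrac12\overline L\,\mathbf E|X^\top v|^3\ \ge\ (\underline\mu-\overline LC_X^3\eta)\|v\|_2^2 .
$$
By (3), the last factor in parentheses is at least $\underline\mu/2$. ∎

### Proof of Theorem 1

We first show that, with probability at least $1-1/n-1/p$,
$$
\{\nabla R(\beta^*+v)-\nabla R_n(\beta^*+v)\}^\top v\le\lambda_0\|v\|_1\qquad\text{for all }\|v\|_2\le\eta.\tag{6}
$$
Step 1 defines a penalized supremum $Z$, Step 2 bounds its mean, and Step 3 deduces (6).

*Step 1.* By (1), there is a constant $K=K_{h,\phi^*}$ such that
$$
\max_{|z|\le h}|\ell_i'(z)|+h\max_{|z|\le h}|\ell_i''(z)|\le K(1+|T_i|).
$$
By Lemma A.1, we can choose $\sigma=\sigma_{h,\phi^*}$ so that $L_i=K(1+|T_i|)/\sigma$ satisfies $\mathbf EL_i^4\le1$.

Let $\Theta\subset\mathbb R^{2p}$ consist of the pairs $\theta=(u,v)$ with $\|u\|_2\le\eta$ and $\|v\|_2\le\eta$. Let $\epsilon_i,\epsilon_i'$, $1\le i\le n$, be independent uniform signs, independent of the data. Define
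$$
f_i(\theta)=\frac{X_i^\top u}{\sigma C_X}\,\ell_i'\big(X_i^\top(\beta^*+v)\big),\qquad
V_i=\frac{L_i}{C_X}\,(\epsilon_iX_i,\ \epsilon_i'X_i)\in\mathbb R^{2p}.
$$
Write $\mathbf E_\epsilon$ for the average over the signs. By (5) and the identity $\frac12(|a+b|+|a-b|)=\max\{|a|,|b|\}$, all $\theta,\theta'\in\Theta$ satisfy
$$
|f_i(\theta)-f_i(\theta')|\le\frac{L_i}{C_X}\max\big\{|X_i^\top(u-u')|,\ |X_i^\top(v-v')|\big\}=\mathbf E_\epsilon|V_i^\top(\theta-\theta')|.\tag{7}
$$
Now put $\tau=\sqrt{\log(2p)/n}$ and $W=\tau\sum_{i=1}^n(L_i^2+5)$, and let
$$
Z=\sup_{\theta\in\Theta}\Big[\sum_{i=1}^n\{\mathbf Ef_i(\theta)-f_i(\theta)\}-(W+\mathbf EW)\|\theta\|_1\Big].
$$
The choice $\theta=0$ shows that $Z\ge0$.

*Step 2.* Let $\widetilde f_i$ and $\widetilde W$ be computed from an independent copy of the sample. Exchanging the $i$-th observations of the two samples reverses the sign of $\widetilde f_i-f_i$ and leaves $W+\widetilde W$ unchanged. Using Jensen's inequality first and this symmetry next, we obtain
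$$
\begin{aligned}
\mathbf EZ&\le\mathbf E\sup_\theta\Big[\sum_i\{\widetilde f_i(\theta)-f_i(\theta)\}-(W+\widetilde W)\|\theta\|_1\Big]\\
&=\mathbf E\sup_\theta\Big[\sum_i\epsilon_i\{\widetilde f_i(\theta)-f_i(\theta)\}-(W+\widetilde W)\|\theta\|_1\Big]\\
&\le2\,\mathbf E\sup_\theta\Big[\sum_i\epsilon_if_i(\theta)-W\|\theta\|_1\Big].
\end{aligned}
$$
For $i=1,\dots,n$ in turn, condition on the data and on all signs with index other than $i$. By (7) and Lemma A.2, replacing $\epsilon_if_i(\theta)$ by $V_i^\top\theta$ does not decrease the expectation. With $S=\sum_iV_i$, and because $|\theta_j|\le\eta$, this gives
$$
\mathbf EZ\le2\,\mathbf E\sup_\theta\big[S^\top\theta-W\|\theta\|_1\big]\le2\eta\sum_{j=1}^{2p}\mathbf E(|S_j|-W)_+ .\tag{8}
$$

Only scalar sums remain. Since $(2k)!\ge2^k(k!)^2$, all real $a$ and $x$ satisfy
$$
\cosh(ax)\le1+\sum_{k\ge1}\frac{a^{2k}}{k!}\,\frac{(x^2/2)^k}{k!}\le1+(e^{a^2}-1)e^{x^2/2}\le e^{a^2}\big(1+a^2e^{x^2/2}\big).
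$$
Take $a=\tau L_i$, and let $x$ be the coordinate of $X_i/C_X$ that appears in $V_{ij}$. Averaging over the sign and then using Cauchy–Schwarz and (A1), we get
$$
\mathbf E\,e^{\pm\tau V_{ij}-\tau^2L_i^2}\le1+\tau^2\,\mathbf E\big[L_i^2e^{x^2/2}\big]\le1+\sqrt2\,\tau^2\le e^{2\tau^2}.
$$
By independence, $\mathbf E\,e^{\tau(\pm S_j-W)}\le e^{(2-5)n\tau^2}=(2p)^{-3}$. As $y_+\le e^{\tau y}/\tau$, inequality (8) yields
$$
\mathbf EZ\le2\eta\cdot2p\cdot\frac{2}{\tau(2p)^3}=\frac{\eta}{\tau p^2}.
$$

*Step 3.* By Markov's inequality, $Z\le\eta/(\tau p)$ with probability at least $1-1/p$. By Chebyshev's inequality and $\mathbf EL_i^4\le1$, we have $\sum_iL_i^2\le2n$ with probability at least $1-1/n$, and in that case $W+\mathbf EW\le13n\tau$. Suppose that both events occur. Since $1/(n\tau)=\tau/\log(2p)\le2\tau$,
$$
\frac1n\sum_{i=1}^n\{\mathbf Ef_i(\theta)-f_i(\theta)\}\le\tau\Big(13\|\theta\|_1+\frac{2\eta}{p}\Big)\qquad\text{for all }\theta\in\Theta.\tag{9}
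$$
Given $v$ with $0<\|v\|_2\le\eta$, choose $u=\eta v/\|v\|_2$. Then $\|\theta\|_1\le2\|u\|_1$ and $\eta\le\|u\|_1$, so (9) gives
$$
\{\nabla R(\beta^*+v)-\nabla R_n(\beta^*+v)\}^\top u\le28\,\sigma C_X\tau\|u\|_1=\lambda_0\|u\|_1 .
$$
Multiplying by $\|v\|_2/\eta$ proves (6). The case $v=0$ is trivial.

*Completing the proof.* Assume (6). Let $\widehat\beta\in\mathcal B$ be stationary, let $v=\widehat\beta-\beta^*$, and let $J$ be the support of $\beta^*$. Taking $\beta=\beta^*$ in (2) gives
$$
\nabla R_n(\widehat\beta)^\top v\le\lambda(\|\beta^*\|_1-\|\widehat\beta\|_1)\le2\lambda\|v_J\|_1-\lambda\|v\|_1\le2\lambda\sqrt s\,\|v\|_2-\lambda\|v\|_1 .
$$
By Lemma 1 and (6), the left side is at least $\frac12\underline\mu\|v\|_2^2-\lambda_0\|v\|_1$. Therefore
$$
\tfrac12\underline\mu\|v\|_2^2+(\lambda-\lambda_0)\|v\|_1\ \le\ 2\lambda\sqrt s\,\|v\|_2\ \le\ \tfrac12\underline\mu\|v\|_2^2+\frac{2\lambda^2s}{\underline\mu}.
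$$
The first inequality gives the $\ell_2$-bound. Comparing the two ends gives the $\ell_1$-bound. ∎

### Auxiliary Results

**Lemma A.1** (Moments of the logit). *If $|X^\top\beta^*|\le h$ almost surely, then $\mathbf E[T\mid X]=g(X^\top\beta^*)$ and $\mathbf E[T^4\mid X]\le C_{h,\phi^*}$.*

*Proof.* The shape parameters $a,b$ of $Y$ given $X$ lie in $[c_h\phi^*,\phi^*]$. For $|t|<c_h\phi^*$, the Beta integral gives
$$
\mathbf E[e^{tT}\mid X]=\frac{\Gamma(a+t)\,\Gamma(b-t)}{\Gamma(a)\,\Gamma(b)} .
$$
The first derivative at $t=0$ is $\Psi(a)-\Psi(b)=g(X^\top\beta^*)$. The fourth derivative at $t=0$ is continuous in $(a,b)$, hence bounded on $[c_h\phi^*,\phi^*]^2$. ∎

**Lemma A.2** (Contraction, after [11, 13]). *Let $F$ and $f$ be bounded functions on a bounded set $\Theta\subset\mathbb R^d$, and let $\epsilon$ be a uniform sign. Let $V$ be a symmetric random vector with finitely many values such that $|f(\theta)-f(\theta')|\le\mathbf E|V^\top(\theta-\theta')|$ on $\Theta$. Then*
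$$
\mathbf E\sup_\theta\,[F(\theta)+\epsilon f(\theta)]\le\mathbf E\sup_\theta\,[F(\theta)+V^\top\theta].
$$

*Proof.* Twice the left side equals
$$
\sup_{\theta,\theta'}\big[F(\theta)+F(\theta')+f(\theta)-f(\theta')\big]\le\mathbf E\sup_{\theta,\theta'}\big[F(\theta)+F(\theta')+|V^\top(\theta-\theta')|\big].
$$
The absolute value can be dropped, because $\theta$ and $\theta'$ may be interchanged. The supremum then splits into $\sup_\theta[F(\theta)+V^\top\theta]$ and $\sup_{\theta'}[F(\theta')-V^\top\theta']$. These have the same mean, since $V$ is symmetric. ∎

### Proof of Proposition 1

Inserting $\Psi(x)=\Psi(1+x)-1/x$ and $\mu'=\mu(1-\mu)$ in (1) gives $\ell_i'(z)=H(\mu(z))-\phi^*\mu'(z)T_i$, where
$$
H(q)=2q-1+\phi^*q(1-q)\big\{\Psi(1+\phi^*q)-\Psi(1+\phi^*(1-q))\big\}
$$
is smooth on $[0,1]$. Each of $\mu'$, $|\mu''|$ and $|\mu'''|$ is at most $e^{-|z|}$. Hence there is a constant $K=K_{\phi^*}$ such that, for all real $z$,
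$$
|\ell_i'(z)|\le K(1+|T_i|),\qquad|\ell_i''(z)|+|\ell_i'''(z)|\le K(1+|T_i|)\,e^{-|z|}.
$$
Together with Lemma A.1 and (A1), these bounds justify differentiating $R$ under the expectation. They also show that $|m'|$ and $|m''|$ are at most $\overline L$ on all of $\mathbb R$, once $\overline L$ is enlarged. So Lemma 1 holds with the same proof. Moreover $\underline\mu\le2\overline LC_X^2$ by (A1) and (A2), which gives $\eta C_X\le1$.

In Step 1, restrict $\Theta$ to $\|u\|_2\le\eta/\sqrt p$, and replace the factor $X_i^\top u$ in $f_i$ by $X_i^\top(u+v)$. Then $|X_i^\top u|\le\rho_i:=\eta\|X_i\|_2/\sqrt p$. Also, $|t|\,e^{-|X_i^\top\beta^*+t|}\le1+h$ for all real $t$. The product rule therefore gives (7) with
$$
L_i=K(1+|T_i|)(3+h+\rho_i)/\sigma .
$$
By Jensen's inequality and (A1), $\mathbf E\rho_i^4\le\eta^4\max_j\mathbf EX_{ij}^4\le2(\eta C_X)^4\le2$. With Lemma A.1, this gives $\mathbf EL_i^4\le1$ for a suitable $\sigma=\sigma_{h,\phi^*}$.

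The derivation of (9) used only (A1), inequality (7), and the facts $\mathbf EL_i^4\le1$, $f_i(0)=0$ and $|\theta_j|\le\eta$. So (9) holds with the same probability as before. For $v\ne0$, choose $u=\eta v/(\sqrt p\,\|v\|_2)$. Then $\|\theta\|_1=\|u+v\|_1\ge\eta/p$, and (9) gives
$$
\{\nabla R(\beta^*+v)-\nabla R_n(\beta^*+v)\}^\top(u+v)\le15\,\sigma C_X\tau\|u+v\|_1 .
$$
Since $u+v$ is a positive multiple of $v$, this implies (6). The rest of the proof is unchanged. ∎
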